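# A Short Proof of the Spurious Factor Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onatski and Wang showed that the principal components of a large panel of independent difference-stationary series approach cosine waves, and that the $k$-th of them accounts for the share $6/(k\pi)^2$ of the variation. This paper gives a short proof under the same assumptions. We work with the squared distances between the cross-sections observed at different dates. The mean and the variance of one such distance are enough to control the eigenvalues, the eigenvectors and the trace of the sample covariance matrix together. The only quoted result in the proof is Weyl's inequality. The argument also yields rates of convergence and extends to cross-sectionally dependent data.

KEY WORDS: Spurious factors, principal components, unit roots, multidimensional scaling.

## 1 Introduction

A researcher who extracts principal components from a panel of trending series will often find that two or three of them describe most of the data. Such a finding need not reflect any common shock. Uhlig (2009) obtained a similar pattern from simulated series that were persistent but independent. Onatski and Wang (2018), henceforth OW, explained the effect. In a large panel of independent difference-stationary series, the estimated "factors" approach deterministic cosines, and the first one alone "explains" about 61% of the variation. Their theorem allows heterogeneous dynamics and non-Gaussian shocks, and it places no restriction on the relative size of the two dimensions of the panel.

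The proof in OW is long. It bounds the cumulants of finite Fourier transforms, splits a quadratic form into low and high frequencies, and treats the eigenvectors one at a time by induction. A further frequency split handles the trace.

In this paper, we deduce the whole theorem from one scalar estimate: after scaling, the squared distance between the cross-sections at dates $s$ and $t$ is close to $|t-s|$. This squared distance is an average of independent squared partial sums, so its mean and variance take a few lines to bound. The rest of the proof is deterministic. The sample covariance matrix is a linear function of the matrix of squared distances. Because the latter has a zero diagonal, a single norm bound controls the trace as well as the eigenvalues and eigenvectors.

The ingredients have precedents. The closest is Moore and Ahmed (2017), who study Gaussian random walks whose dimension goes to infinity first, with the length fixed. They identify the limiting covariance matrix as the pseudo-inverse of a second-difference matrix and obtain the shares $6/(k\pi)^2$. Separately, they observe that squared distances become proportional to $|t-s|$. Antognini and Sohl-Dickstein (2018) continue this analysis for dimensions much larger than the length. Neither paper covers the joint limit or the general dynamics of OW. Kabluchko and Marynych (2022) prove convergence of the distances in the joint limit for walks with i.i.d. increments, in order to describe the path as a metric space. The passage from distances to principal components is classical multidimensional scaling (Torgerson, 1952; Gower, 1966), which Diaconis et al. (2008) use to explain trigonometric eigenvectors in another model. Our contribution is to combine these ideas into a proof of the full theorem of OW.

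Other work broadens the model or refines the limit. The published version of OW (Onatski and Wang, 2021) admits cross-sectional dependence, Onatski and Wang (2024) treat local-to-unit roots, and Nie et al. (2026) treat functional time series. Zhang et al. (2018) and He and Zhang (2023) develop distribution theory for the large eigenvalues.

Section 2 states the theorem and describes the reduction to distances. Section 3 records two by-products. Section 4 compares the proof with the alternatives. All proofs are in the Appendix, where Sections 5.1–5.3 contain the complete proof of the theorem.

## 2 Setting and main results

The data form an $n\times T$ matrix $X$ with columns $X_1,\dots,X_T$ and entries

$$X_{jt}=X_{j0}+\sum_{s=1}^{t}\varepsilon_{js},\qquad \varepsilon_{js}=\sum_{p=0}^{\infty}\theta_{jp}\,\xi_{j,s-p}. \tag{1}$$

The initial values $X_{j0}$ are arbitrary. The two assumptions below are those of OW.

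**Assumption A1.** *The innovations $\xi_{jt}$, $j\in\mathbb N$, $t\in\mathbb Z$, are independent, with mean zero and variance one. For some finite $\kappa_4$, all of them satisfy $|E\xi_{jt}^4-3|\le\kappa_4$.*

**Assumption A2.** *There are constants $B<\infty$ and $b>0$ such that, for every $j$,*

$$\sum_{p=0}^\infty(1+p)|\theta_{jp}|\le B\qquad\text{and}\qquad\Big|\sum_{p=0}^\infty\theta_{jp}\Big|\ge b.$$

Let $l\in\mathbb R^T$ be the vector of ones, and let $M=I-ll'/T$ be the demeaning matrix. The principal components are computed from

$$S=\frac1n MX'XM.$$

We write $\lambda_1\ge\dots\ge\lambda_T$ for its eigenvalues and $\hat F_k$ for any unit eigenvector associated with $\lambda_k$. The average long-run variance is

$$\gamma_n=\frac1n\sum_{j=1}^n\Big(\sum_{p=0}^\infty\theta_{jp}\Big)^2\ge b^2.$$

Equivalently, $\gamma_n=2\pi n^{-1}\sum_j f_j(0)$, where $f_j$ is the spectral density of $\varepsilon_{js}$. Finally, for $1\le k<T$, let $v_k\in\mathbb R^T$ have entries

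$$v_{kt}=-\sqrt{2/T}\,\cos\big(\pi k(t-1/2)/T\big). \tag{2}$$

**Theorem 1 (Onatski and Wang)** *Suppose that A1 and A2 hold, and fix a positive integer $k$. If $n$ and $T$ tend to infinity in any manner, then*

*(i)* $\lambda_k/(\gamma_nT^2)\xrightarrow{P}(k\pi)^{-2}$;

*(ii)* $\lambda_k/\operatorname{tr}S\xrightarrow{P}6/(k\pi)^2$;

*(iii)* $|\hat F_k'v_k|\xrightarrow{P}1$.

The proof compares the $T\times T$ matrices $D$ and $H$ with entries

$$D_{st}=\frac1n\|X_t-X_s\|^2,\qquad H_{st}=|t-s|.$$

Here and below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Define

$$A=\frac{S}{\gamma_nT^2},\qquad K=-\frac{MHM}{2T^2},\qquad R=\frac{D/\gamma_n-H}{2T^2},\qquad \delta=\|R\|. \tag{3}$$

The non-random matrix $K$ has the cosines $v_k$ as eigenvectors, its $k$-th eigenvalue tends to $(k\pi)^{-2}$, and its trace tends to $1/6$. For *every* data matrix, both $\|A-K\|$ and $|\operatorname{tr}A-\operatorname{tr}K|$ are at most $\delta$. The assumptions are used only to show that $\delta$ is small, and this can be checked one entry of $D$ at a time.

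The reduction also gives a geometric reading of spurious factors. Principal components depend on the data only through the distances between dates. In a large panel of independent integrated series, those distances measure little besides elapsed time. All such panels therefore produce nearly the same "factors".

## 3 Further consequences

This section asks how fast the limits are approached, and whether the argument needs independence across the series. Neither answer is used in the proof of Theorem 1.

### 3.1 Rates of convergence

The proof contains no truncation parameter, so error bounds can be read off directly. Put $\rho=n^{-1/2}+T^{-1}$.

**Proposition 2** *Under A1 and A2,*

$$\max_{k<T}\big|\lambda_k/(\gamma_nT^2)-(k\pi)^{-2}\big|=O_P(\rho).$$

*Moreover, for fixed $k$, $\lambda_k/\operatorname{tr}S=6/(k\pi)^2+O_P(\rho)$ and $|\hat F_k'v_k|=1-O_P(\rho^2)$.*

### 3.2 Cross-sectional dependence

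Following Onatski and Wang (2021), replace (1) by

$$X_t=X_{t-1}+\sum_{p=0}^\infty\Psi_p\,\xi_{t-p},\qquad \xi_t=(\xi_{1t},\dots,\xi_{dt})', \tag{4}$$

where $d$ and the non-random $n\times d$ matrices $\Psi_p$ may depend on $n$. Assume that $B_n=\sum_p(1+p)\|\Psi_p\|$ is finite and that $\Psi=\sum_p\Psi_p$ is nonzero. Set $\Omega=\Psi\Psi'$ and $\gamma_n=\operatorname{tr}\Omega/n$.

**Proposition 3** *Suppose that (4) and A1 hold, and that $\operatorname{tr}\Omega/\|\Omega\|\to\infty$ as $n,T\to\infty$.*

*(a) If $\min\{n,d\}B_n^2/(T\operatorname{tr}\Omega)\to0$, then all three conclusions of Theorem 1 hold.*

*(b) If $(T+d)B_n^2/(T^2\operatorname{tr}\Omega)\to0$, then conclusions (i) and (iii) hold.*

Results of this form, including the condition on the effective rank $\operatorname{tr}\Omega/\|\Omega\|$, are due to Onatski and Wang (2021). We include the proposition to show that the simplification carries over to their more general setting. For part (a), only the mean and variance of $D_{st}$ have to be recomputed. Part (b) adds a Beveridge–Nelson approximation, which is their device.

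## 4 Discussion and conclusion

The proof in OW occupies their Sections 5.1–5.4, with four lemmas and thirty numbered displays. Each of its main steps has a shorter counterpart here.

| Step | OW | This paper |
|---|---|---|
| Moments | Second and fourth joint cumulants of finite Fourier transforms | Second and fourth moments of one partial sum |
| Eigenvalues and eigenvectors | Frequency truncation, variational bounds, induction on $k$ | Weyl's inequality and display (9), for all $k$ at once |
| Trace | A separate law of large numbers, with another truncation | The zero diagonal of $R$ |

A more demanding benchmark is the standard perturbation approach to principal components (e.g. Dauxois et al., 1982; Koltchinskii and Lounici, 2017). The analysis of Onatski and Wang (2024), which passes to a limiting integral operator, is in this spirit. That approach also avoids the induction, and our last step is taken from it. Applied directly to $S$, however, it leaves three tasks. One must show that $S$ is close to $ES$, approximate $ES$ in the presence of serial correlation, and find the limit of $\operatorname{tr}S$. The third task is not settled by norm bounds from the first two. For example, the perturbation $M/T$ vanishes in both the spectral and the Frobenius norms, yet its trace tends to one.

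Working with distances merges the three tasks into Lemma 5. The proof of Theorem 1 needs no covariances between levels at different dates, no decomposition into permanent and transitory parts, and no limiting operator. We have not compared it line by line with the proofs of every later generalization, and it does not replace their results on local-to-unit roots or limiting distributions.

To conclude, the spurious factor theorem follows from a law of large numbers for squared distances. Its conclusions hold for any sequence of panels with $T\to\infty$ and $\delta\xrightarrow{P}0$, however the data are generated.

## 5 Appendix

### 5.1 Eigenstructure of $K$

The calculation in this section is the usual one for the discrete cosine transform (e.g. Strang, 1999). Let $\Delta$ be the $(T-1)\times T$ differencing matrix, $(\Delta x)_t=x_{t+1}-x_t$, and let $L=\Delta'\Delta$. Then

$$(Lx)_t=2x_t-x_{t-1}-x_{t+1},\qquad\text{with the conventions } x_0=x_1,\ x_{T+1}=x_T.$$

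Formula (2), evaluated at $t=0$ and $t=T+1$, obeys these conventions. The addition formula for cosines therefore gives

$$Lv_k=\nu_kv_k,\qquad \nu_k=4\sin^2\frac{\pi k}{2T},\qquad k=1,\dots,T-1.$$

Also $Lv_T=0$ for $v_T=l/\sqrt T$. These $T$ eigenvalues are distinct, so $v_1,\dots,v_T$ are orthogonal. They have unit length, because for $k<T$

$$\|v_k\|^2=1+\frac1T\operatorname{Re}\Big(e^{-\mathrm i\pi k/T}\sum_{t=1}^Te^{2\pi\mathrm ikt/T}\Big)=1.$$

Next, the $(s,t)$ entry of $\Delta H\Delta'$ is $2|t-s|-|t-s-1|-|t-s+1|$, so $\Delta H\Delta'=-2I$. Since $\Delta M=\Delta$, we get $\Delta K\Delta'=I/T^2$, and hence $LKL=L/T^2$. Thus

$$\nu_q\nu_k\,v_q'Kv_k=\nu_k\,v_q'v_k/T^2\qquad\text{for } q,k<T.$$

Together with $Kv_T=0$, this proves the following lemma.

**Lemma 4** *The vectors $v_1,\dots,v_T$ form an orthonormal basis of eigenvectors of $K$. The corresponding eigenvalues are $\mu_1>\dots>\mu_{T-1}>\mu_T=0$, where*

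$$\mu_k=\Big(2T\sin\frac{\pi k}{2T}\Big)^{-2}\quad\text{for } k<T.$$

*In particular, $\mu_k\to(k\pi)^{-2}$ for fixed $k$ as $T\to\infty$.*

### 5.2 Proof of Theorem 1

The only probabilistic input is the next lemma, proved in Section 5.3.

**Lemma 5** *Under A1 and A2, for all $1\le s,t\le T$,*

$$E\big(D_{st}-\gamma_n|t-s|\big)^2\le B^4\big(1+(2+\kappa_4)T^2/n\big).$$

Since $\delta^2\le\sum_{s,t}R_{st}^2$ and $\gamma_n\ge b^2$, the lemma gives

$$E\delta^2\le\frac{B^4}{4b^4}\Big(\frac1{T^2}+\frac{2+\kappa_4}{n}\Big). \tag{5}$$

Hence $\delta\xrightarrow{P}0$, whatever the relative growth of $n$ and $T$.

Let $w$ be the vector with entries $\|X_t\|^2/n$. Then $D=wl'+lw'-2X'X/n$. As $Ml=0$, we have $MDM=-2S$, and so

$$A-K=-MRM,\qquad\|A-K\|\le\delta. \tag{6}$$

Any matrix $G$ with zero diagonal satisfies $-\operatorname{tr}(MGM)=l'Gl/T$. Applying this to $R$ and to $H$, we obtain

$$|\operatorname{tr}A-\operatorname{tr}K|=\frac{|l'Rl|}{T}\le\delta,\qquad \operatorname{tr}K=\frac1{T^3}\sum_{m=1}^{T-1}m(T-m)=\frac{1-T^{-2}}6. \tag{7}$$

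Weyl's inequality states that the $k$-th largest eigenvalues of two real symmetric matrices differ by at most the spectral norm of the difference of the matrices (Horn and Johnson, 2013, Section 4.3). The $k$-th largest eigenvalue of $A$ is $\hat\mu_k=\lambda_k/(\gamma_nT^2)$. Therefore, by (6),

$$|\hat\mu_k-\mu_k|\le\delta. \tag{8}$$

With Lemma 4, this proves (i). Since $\lambda_k/\operatorname{tr}S=\hat\mu_k/\operatorname{tr}A$, statement (ii) follows from (i) and (7).

For (iii), we use the residual bound familiar from Davis and Kahan (1970). By (6) and (8), the vector

$$(K-\mu_kI)\hat F_k=(K-A)\hat F_k+(\hat\mu_k-\mu_k)\hat F_k$$

has length at most $2\delta$. Expand it in the basis $v_1,\dots,v_T$, and put $g_k=\min_{q\ne k}|\mu_q-\mu_k|$. Then

$$g_k^2\big(1-(\hat F_k'v_k)^2\big)\le\sum_{q=1}^T(\mu_q-\mu_k)^2(\hat F_k'v_q)^2\le4\delta^2. \tag{9}$$

By Lemma 4, the minimum defining $g_k$ is attained at an index adjacent to $k$ and has a positive limit. This proves (iii). □

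### 5.3 Proof of Lemma 5

The claim is trivial for $s=t$, so by symmetry we may take $m=t-s>0$. The entry $D_{st}$ is the average of the $n$ independent variables $Z_j^2$, where

$$Z_j=X_{jt}-X_{js}=\sum_{p=0}^\infty\theta_{jp}\eta_{jp},\qquad\eta_{jp}=\xi_{j,s+1-p}+\dots+\xi_{j,t-p}.$$

By A1 and A2, the series converges absolutely in $L^4$, so moments up to order four can be computed term by term.

The sums $\eta_{jp}$ and $\eta_{jq}$ have $m-\min\{m,|p-q|\}$ terms in common. Hence

$$EZ_j^2=\sum_{p,q}\theta_{jp}\theta_{jq}\big(m-\min\{m,|p-q|\}\big). \tag{10}$$

Using A2 and $|p-q|\le(1+p)(1+q)$, we obtain

$$EZ_j^2\le mB^2\qquad\text{and}\qquad\Big|EZ_j^2-m\Big(\sum_p\theta_{jp}\Big)^2\Big|\le B^2.$$

Averaging the second bound over $j$ gives $|ED_{st}-\gamma_nm|\le B^2$.

Now fix $j$ and collect terms to write $Z_j=\sum_uc_u\xi_{ju}$. By A1,

$$EZ_j^4=3\Big(\sum_uc_u^2\Big)^2+\sum_uc_u^4\big(E\xi_{ju}^4-3\big)\le(3+\kappa_4)\big(EZ_j^2\big)^2.$$

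Thus $\operatorname{Var}(Z_j^2)\le(2+\kappa_4)m^2B^4$, and by independence $\operatorname{Var}(D_{st})\le(2+\kappa_4)T^2B^4/n$. Adding the squared bias to the variance proves the lemma. □

### 5.4 Proof of Proposition 2

By (5), $\delta=O_P(\rho)$. For $0<x<\pi/2$, the inequalities $\sin x\le x\le\tan x$ give $0\le(\sin x)^{-2}-x^{-2}\le1$. Taking $x=\pi k/(2T)$, we get

$$0\le\mu_k-(k\pi)^{-2}\le1/(4T^2)\qquad\text{for all } k<T.$$

The first claim now follows from (8), and the second from the first and (7). The third follows from (9), because $1-|y|\le1-y^2$ for $|y|\le1$. □

### 5.5 Proof of Proposition 3

Relations (6)–(9) hold for any data matrix and any $\gamma_n>0$. For part (a), it is therefore enough to show that $E\delta^2\to0$. We write $\|\cdot\|_F$ for the Frobenius norm.

Let $m=t-s>0$ and $Z=X_t-X_s$. The counting that led to (10) gives

$$V\equiv EZZ'=m\Omega-Q,\qquad Q=\sum_{p,q}\min\{m,|p-q|\}\,\Psi_p\Psi_q'.$$

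Each matrix $\Psi_p\Psi_q'$ has rank at most $\min\{n,d\}$. Hence $|\operatorname{tr}Q|$ and $\|Q\|_F$ are both at most $\beta=\min\{n,d\}B_n^2$.

List the scalar innovations as $\zeta_1,\zeta_2,\dots$ and write $Z=\sum_uc_u\zeta_u$ with $c_u\in\mathbb R^n$. Then $V=\sum_uc_uc_u'$ and $\|V\|_F^2=\sum_{u,h}(c_u'c_h)^2$. By A1,

$$\operatorname{Var}\big(\|Z\|^2\big)=2\sum_{u,h}(c_u'c_h)^2+\sum_u\|c_u\|^4\big(E\zeta_u^4-3\big)\le(2+\kappa_4)\|V\|_F^2.$$

We have $R_{st}=(\|Z\|^2-m\operatorname{tr}\Omega)/(2T^2\operatorname{tr}\Omega)$. Summing the squared biases and the variances over $s$ and $t$ yields

$$E\delta^2\le\frac{\beta^2+(2+\kappa_4)\big(T\|\Omega\|_F+\beta\big)^2}{4T^2(\operatorname{tr}\Omega)^2}. \tag{11}$$

Since $\|\Omega\|_F^2\le\|\Omega\|\operatorname{tr}\Omega$, the right-hand side tends to zero under the conditions of part (a).

For part (b), note that (8) and (9) remain valid with $\|A-K\|$ in place of $\delta$. It thus suffices to show that $\|A-K\|\xrightarrow{P}0$. Let $A^\circ$ be the analogue of $A$ for the random walk $X_t^\circ=\Psi(\xi_1+\dots+\xi_t)$. For this walk $Q=0$, so (11) holds with $\beta=0$. Consequently $\|A^\circ-K\|\xrightarrow{P}0$ and $\|A^\circ\|=O_P(1)$.

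Let $e$ be the $n\times T$ matrix with columns

$$e_t=-\sum_{p\ge0}\Big(\sum_{q>p}\Psi_q\Big)\xi_{t-p}.$$

Comparing coefficients shows that $X_t-X_{t-1}=\Psi\xi_t+e_t-e_{t-1}$, so $XM=X^\circ M+eM$. Latała (2005) proves that any matrix $W$ with independent mean-zero entries satisfies, for an absolute constant $C$,

$$E\|W\|\le C\Big(\max_i\Big(\sum_jEW_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEW_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EW_{ij}^4\Big)^{1/4}\Big).$$

Apply this to each $d\times T$ matrix $[\xi_{1-p},\dots,\xi_{T-p}]$. Since $\sum_p\sum_{q>p}\|\Psi_q\|\le B_n$, we get $E\|e\|=O(B_n\sqrt{T+d})$. The condition of part (b) then implies that $\tau\equiv\|e\|/(T\sqrt{\operatorname{tr}\Omega})\xrightarrow{P}0$. Finally, since $A=(XM)'(XM)/(T^2\operatorname{tr}\Omega)$,

$$\|A-A^\circ\|\le2\|A^\circ\|^{1/2}\tau+\tau^2\xrightarrow{P}0.\qquad\square$$
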